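# Optimal Rates for LMO-based Second-Order Momentum in Non-Euclidean Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hessian corrections accelerate momentum methods built on a linear minimization oracle (LMO). Khirirat et al. (2025) proved an $O(K^{-1/3})$ rate for such methods in arbitrary norms under relaxed smoothness. Their guarantees either multiply the smoothness constants by a dimension-dependent factor or require a Lipschitz Hessian. We prove a sharper bound for every norm and every Hölder exponent $\nu\in[0,1]$ of the Hessian. We also prove lower bounds for all randomized algorithms, which show that its dependence on the geometry is optimal in Schatten-$p$ norms, $p\ge2$, at every rank. A logarithmic gap remains when $p=\infty$ and $\nu=0$. For fixed normalized noise levels, the optimal rank-free complexity without Hessian continuity is $\varepsilon^{-4+2/p}$, even with exact Hessians. The rate $K^{-1/3}$ is rank-free if and only if $\nu\ge1/2-1/p$. In a general geometry, the Rademacher type of the dual norm determines the optimal exponent.

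## 1 Introduction

Muon (Jordan et al., 2024), Scion (Pethick et al., 2025) and Gluon (Riabinin et al., 2025) average stochastic gradients and minimize the resulting linear function over a norm ball. With Polyak momentum, their guarantees require $O(\varepsilon^{-4})$ samples to reach dual gradient norm $\varepsilon$.

Second-order momentum adds a Hessian-vector product that tracks the change of the gradient. Khirirat et al. (2025) brought two versions of it into the LMO framework and obtained complexity $O(\varepsilon^{-3})$ for both. Variant 1 evaluates the Hessian at a random point of the last step. It needs no Hessian continuity, but its smoothness constants are multiplied by the distortion $\kappa$ between the dual and Euclidean norms. For the spectral norm at rank $r$, this factor is $\sqrt r$. Variant 2 evaluates the Hessian at the endpoint. It avoids $\kappa$ but assumes a relaxed Lipschitz condition on the Hessian.

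These results leave open whether the factor or the assumption is necessary. Euclidean lower bounds cannot decide this, since $\kappa=1$ there. We show that the cost of the geometry is governed by how fast centered errors accumulate in the dual norm.

## 2 Contributions

First, we prove one guarantee that sharpens both main theorems of Khirirat et al. (Theorem 1). It replaces norm distortion by an intrinsic averaging constant, exploits any Hölder continuity of the Hessian, and depends on relaxed smoothness only through $L_0+L_1\varepsilon$ and $M_0+M_1\varepsilon$.

Second, we prove lower bounds that depend on the geometry (Theorem 2). They allow arbitrary randomized algorithms with unrestricted query points, and their rank-dependent term holds with the exact, full Hessian. This is our main technical result.

Third, we determine the optimal dimension-free exponent for the norms drawn from any infinite-dimensional Banach space (Theorem 3).

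| Result | Hessian | Curvature term |
|---|---|---|
| Polyak momentum (Pethick et al., 2025) | bounded | $\varepsilon^{-4}$ |
| Variant 1 (Khirirat et al., 2025), retuned | bounded | $\kappa\varepsilon^{-3}$ |
| Variant 2 (Khirirat et al., 2025), retuned | Lipschitz | $\varepsilon^{-5/2}$ |
| **Theorems 1 and 2** | bounded | $\min\{\kappa\varepsilon^{-3},\ \varepsilon^{-4+2/p}\}$ |
| **Theorems 1 and 2** | Lipschitz | $\min\{\sqrt\kappa\,\varepsilon^{-2},\ \varepsilon^{-5/2+1/p}\}$ |
| **Theorems 1 and 2** | $\nu$-Hölder | $\varepsilon^{-1}\min\{\kappa\varepsilon^{-2},\ \varepsilon^{-3+2/p}\}^{1/(1+\nu)}$ |

*Table 1. Dependence on $\varepsilon$ and $\kappa=r^{1/2-1/p}$ in the Schatten-$p$ norm, $p\ge2$, with $L_1=M_1=0$. Second-order methods also pay the Hessian-noise term $\Delta\bar\sigma_g\bar\sigma_H\varepsilon^{-3}$. The last three rows are both upper and lower bounds, up to a logarithm at $(p,\nu)=(\infty,0)$.*

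## 3 Related Works

**Second-order momentum.** The random evaluation point appears in Zhang et al. (2020) and Salehkaleybar et al. (2022), and the endpoint correction in Tran and Cutkosky (2022). In Euclidean space with a Lipschitz Hessian, Arjevani et al. (2020) obtain the terms $\Delta\sigma_g\sigma_H\varepsilon^{-3}+\Delta\sigma_g\sqrt{M_0}\,\varepsilon^{-5/2}$. Later work treats heavy tails (Sadiev et al., 2025), affine noise (Tyurin et al., 2026), random step lengths (Chayti and Fakhouri, 2026) and intermittent corrections (Chayti and Jaggi, 2026). The last two cover LMO steps by converting to the Euclidean norm.

**Averaging in normed spaces.** Uniform smoothness of the dual norm has been used to analyze momentum by Cutkosky and Mehta (2021) and Hübler et al. (2026). Luo et al. (2026) give dual-norm bounds for variance-reduced estimators. The cancellation behind our upper bound is that of stratified quadrature (Haber, 1966). Heinrich and Hinrichs (2014) relate its rate in Banach spaces to Rademacher type.

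**Lower bounds.** We use the hidden chains of Carmon et al. (2020), together with the Bernoulli noise and progress cutoffs of Arjevani et al. (2023). The second-order lower bounds of Arjevani et al. (2020), Sadiev et al. (2025) and Chen et al. (2026) are Euclidean, and their $\varepsilon^{-3}$ terms come from Hessian noise. Zhang and Lin (2026) study dimension dependence for first-order methods. To our knowledge, no earlier lower bound shows a geometric cost that survives access to exact Hessians.

## 4 Problem Formulation

We minimize a twice differentiable $f:\mathbb R^d\to\mathbb R$. The norm $\|\cdot\|$ has dual $\|\cdot\|_\star$, and $\|H\|_{\rm op}=\sup_{\|v\|\le1}\|Hv\|_\star$.

In one *call*, the algorithm chooses points $x,x'$. The oracle draws a fresh sample $\xi$ and returns a vector $g(x,\xi)$ and a matrix $H(x',\xi)$. Our algorithms use only one product with this matrix. The goal is an output $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|_\star\le\varepsilon$.

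**Assumption 1.** The estimators $g$ and $H$ are unbiased for $\nabla f$ and $\nabla^2f$, and for all $x,v$,
$$\mathbb E\|g(x,\xi)-\nabla f(x)\|_2^2\le\sigma_g^2,\qquad \mathbb E\|(H(x,\xi)-\nabla^2f(x))v\|_2^2\le\sigma_H^2\|v\|_2^2 .$$

**Assumption 2.** $f(x_0)-\inf f\le\Delta$, where $\Delta>0$.

**Assumption 3.** $\|\nabla^2f(x)\|_{\rm op}\le L_0+L_1\|\nabla f(x)\|_\star$ for all $x$, where $L_0+L_1>0$.

**Assumption 4.** For some $\nu\in[0,1]$ and all $x\ne y$,
$$\|\nabla^2f(x)-\nabla^2f(y)\|_{\rm op}\le\Big(M_0+M_1\sup_{z\in[x,y]}\|\nabla f(z)\|_\star\Big)\|x-y\|^\nu .$$

The relaxed gradient condition of Khirirat et al. implies Assumption 3. In turn, Assumption 3 implies Assumption 4 with $\nu=0$ and $M_i=2L_i$. Hence $\nu=0$ covers their Theorem 1, and $\nu=1$ covers their Theorem 2.

As in Arjevani et al. (2020), $g$ and $H$ need not be derivatives of one sample loss. The proofs of the two theorems we improve do not use that property either.

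### 4.1 Geometry of the Norm

Set $\rho=\max_{g\neq0}\|g\|_\star/\|g\|_2$ and $\kappa=\rho\max_{g\ne0}\|g\|_2/\|g\|_\star$. By duality, $\|v\|_2\le\rho\|v\|$. The *normalized noise levels*
$$\bar\sigma_g=\rho\sigma_g,\qquad \bar\sigma_H=\rho^2\sigma_H$$
are the combinations that occur in both theorems of Khirirat et al. We call a bound *dimension-free*, or *rank-free*, if it has no further dependence on the dimension.

For a random vector $Q$, write $\|Q\|_{L^2}=(\mathbb E\|Q\|_\star^2)^{1/2}$. Let $\gamma_n$ be the least constant such that every martingale difference sequence satisfies
$$\|Q_1+\dots+Q_n\|_{L^2}\le\gamma_n\max_t\|Q_t\|_{L^2}.$$
Throughout, $1/p+1/q=1$.

**Lemma 1.** Every norm satisfies $\gamma_n\le\min\{n,\kappa\sqrt n\}$. For $\ell_p^r$, and for the Schatten-$p$ norm on matrices with $r$ rows,
$$\gamma_n\le\begin{cases}2\sqrt n\,\min\{n,r\}^{1/2-1/p},&p\ge2,\\ C\sqrt{n\min\{q,\log 2r\}},&p\le2.\end{cases}$$

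## 5 LMO-based Methods with Damped Second-order Momentum

Algorithm 1 keeps the momentum recursion of Variant 1, including the scaling factor $\beta$ that originates in Yuan et al. (2024). It starts from a batch, shrinks the LMO radius when the momentum is large, and weights the output accordingly. The radius resembles a Polyak step size, since the predicted decrease saturates at $\eta\delta$.

> **Algorithm 1.** Input: $x_0$, integers $n,K\ge1$, and $\delta,\eta>0$, $\beta\geq0$. Set $\alpha=1/n$.
>
> 1. Let $m_0$ be the average of $n$ stochastic gradients at $x_0$.
> 2. For $t=0,\dots,K-1$:
>    - Set $\lambda_t=\delta/(\delta+\|m_t\|_\star)$.
>    - Choose $s_t\in\arg\min_{\|s\|\le\eta\lambda_t}\langle m_t,s\rangle$ and set $x_{t+1}=x_t+s_t$.
>    - Draw $b_t\sim\mathcal U(0,1)$ and a fresh sample $\xi_t$.
>    - Set $m_{t+1}=(1-\alpha)m_t+\beta H(x_t+b_ts_t,\xi_t)s_t+\alpha g(x_{t+1},\xi_t)$.
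> 3. Return $\hat x=x_t$, where $t\in\{0,\dots,K-1\}$ is drawn with probability proportional to $\lambda_t^2$.

**Theorem 1 (upper bound).** Let Assumptions 1–4 hold in any norm. For $\varepsilon>0$, put
$$\delta=\varepsilon/32,\qquad n=\max\{1,\lceil\bar\sigma_g^2/\delta^2\rceil\},\qquad L=L_0+L_1\delta,\qquad M=M_0+M_1\delta .$$
Run Algorithm 1 with $K=\lceil4\Delta/(\eta\delta)\rceil$ and one of the following choices:

- **(a)** $\beta=1-\alpha$ and $\eta^{-1}=\max\{2L/\delta,\ \sqrt n\,\bar\sigma_H/\delta,\ (16\gamma_nM/\delta)^{1/(1+\nu)}\}$;
- **(b)** $\beta=0$ and $\eta^{-1}=8nL/\delta$.

Then $\mathbb E\|\nabla f(\hat x)\|_\star\le\varepsilon$. Under (a), the number of calls is
$$O\left(n+\frac{\Delta L}{\varepsilon^2}+\frac{\Delta\sqrt n\,\bar\sigma_H}{\varepsilon^2}+\frac\Delta\varepsilon\Big(\frac{\gamma_nM}{\varepsilon}\Big)^{\frac1{1+\nu}}\right).\tag{1}$$
Under (b), it is $O(n+\Delta nL/\varepsilon^2)$. Any upper bound on $\gamma_n$ may be used in its place.

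For comparison, Theorem 1 of Khirirat et al. gives a complexity of order
$$\Big(\kappa L_1\Delta+\bar\sigma_g+\frac{L_0}{L_1}+\frac{\bar\sigma_H}{\kappa L_1}\Big)^3\varepsilon^{-3}\ \ge\ \Delta\bar\sigma_g(\bar\sigma_H+\kappa L_0)\varepsilon^{-3}.$$
Under the same assumptions, (1) is linear in $\Delta L_1$ and replaces $\kappa\sqrt n$ by $\gamma_n$. For $p<2$, a power of the rank becomes at most $\sqrt{\log 2r}$. For $2<p<\infty$, the rank-free exponent improves from $4$ to $4-2/p$.

Since $\gamma_n\le n$, the choice $\nu=1/2$ already gives a dimension-free $O(\varepsilon^{-3})$ bound in every norm. Their Theorem 2 requires $\nu=1$ for this.

## 6 Matching Lower Bounds

For $p\ge2$, define
$$n_\varepsilon=1+\frac{\bar\sigma_g^2}{\varepsilon^2},\qquad G_\varepsilon=\sqrt{n_\varepsilon}\,\min\{n_\varepsilon,r\}^{\frac12-\frac1p},\qquad \Lambda_\nu=\sum_{0\le l\le\log_2\min\{n_\varepsilon,r\}}2^{-l(1/p+\nu/q)}.$$
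Then $\Lambda_\nu\le\min\{2p,\ 2/\nu,\ 1+\log_2\min\{n_\varepsilon,r\}\}$.

**Theorem 2 (lower bound).** There is an absolute constant $c>0$ with the following property. Let $2\le p\le\infty$, $r\ge1$, $\nu\in[0,1]$, $L_0,M_0>0$, $L_1=M_1=0$ and $\varepsilon^2\le c\Delta L_0$. Consider the Schatten-$p$ norm on matrices with $r$ rows and sufficiently many columns. If a randomized algorithm makes $N$ calls and attains $\mathbb E\|\nabla f(\hat x)\|_\star\le\varepsilon$ on every instance of Assumptions 1–4, then
$$\frac Nc\ \ge\ n_\varepsilon+\frac\Delta\varepsilon\min\left\{\frac{G_\varepsilon L_0}{\Lambda_0\varepsilon},\Big(\frac{G_\varepsilon M_0}{\Lambda_\nu\varepsilon}\Big)^{\frac1{1+\nu}}\right\}+\frac\Delta\varepsilon\min\left\{\frac{\sqrt{n_\varepsilon}\,\bar\sigma_H}{\varepsilon},\frac{n_\varepsilon L_0}{\varepsilon},n_\varepsilon\Big(\frac{M_0}\varepsilon\Big)^{\frac1{1+\nu}}\right\}.\tag{2}$$
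In particular, the first two terms hold when $\sigma_H=0$. The same bound with $r=\infty$ holds in $\ell_p^d$ for a suitable $d$.

The hard function is a chain whose stages each contain about $n_\varepsilon$ hidden directions. Each direction is switched on by its own narrow gate. Away from that gate, the function is affine in an undiscovered direction, so an exact Hessian exposes only the direction whose gate is opening. The difficulty is to keep such a function smooth in a non-Euclidean norm. We do this by widening the gates dyadically, in the spirit of Whitney's extension construction.

**Corollary 1.** Consider the norms and accuracies of Theorem 2, and allow $L_1\varepsilon\le L_0$ and $M_1\varepsilon\le M_0$.

1. Under Assumptions 1–3 alone, the minimax number of calls is within a factor $O(\Lambda_0)$ of
$$n_\varepsilon+\frac{\Delta}{\varepsilon^2}\min\{\sqrt{n_\varepsilon}\,\bar\sigma_H+G_\varepsilon L_0,\ n_\varepsilon L_0\}.$$
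2. Fix $\nu>0$, $\bar\sigma_g>0$ and the remaining problem constants. For all sufficiently small $\varepsilon$, uniformly in $r$ and $p$, the minimax number of calls lies between $c\nu N_\star$ and $C(N_\star+\Delta L_0/\varepsilon^2)$, where
$$N_\star=n_\varepsilon+\frac{\Delta\bar\sigma_g\bar\sigma_H}{\varepsilon^3}+\frac\Delta\varepsilon\Big(\frac{G_\varepsilon M_0}\varepsilon\Big)^{\frac1{1+\nu}}.$$

*Proof.* The upper bounds follow from Theorem 1 and Lemma 1. For part 1, use (2) with $\nu=0$ and $M_0=2L_0$, together with $a+\min\{b,b'\}\ge\min\{a+b,b'\}$ for $a\geq 0$. For part 2 and small $\varepsilon$, the first minimum in (2) is attained by its second entry, and the second minimum by its first entry. ∎

Khirirat et al. ask how to choose $\beta$. Part 1 gives a minimax answer under Assumptions 1–3: the better of $\beta=0$ and $\beta=1-\alpha$ is optimal among all algorithms, up to $O(\Lambda_0)$. In the spectral norm with $r\ge n_\varepsilon$, even exact Hessians improve on Polyak momentum by at most a logarithm.

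**Extension to every geometry.** A Banach space $\mathcal B$ has *Rademacher type* $q\in[1,2]$ if some constant $T_q$ satisfies
$$\Big(\mathbb E\big\|\textstyle\sum_j\pm g_j\big\|^2\Big)^{1/2}\le T_q\Big(\sum_j\|g_j\|^q\Big)^{1/q}$$
for all finite families $(g_j)$, with independent uniform signs. Let $q_*$ be the supremum of these $q$. Let $N_{\mathcal B}(\varepsilon)$ be the supremum of the minimax number of calls over all $d$ and all norms on $\mathbb R^d$ whose dual embeds isometrically in $\mathcal B$.

**Theorem 3.** Let $\mathcal B$ be infinite-dimensional. Fix $\nu\in[0,1]$, positive $\Delta,L_0,M_0,\bar\sigma_g$, and nonnegative $L_1,M_1,\bar\sigma_H$. With $a=1+\frac{1+2/q_*}{1+\nu}$,
$$\lim_{\varepsilon\to0}\frac{\log N_{\mathcal B}(\varepsilon)}{\log(1/\varepsilon)}=\begin{cases}a,&\bar\sigma_H=0,\\ \max\{a,3\},&\bar\sigma_H>0.\end{cases}$$

Without Hessian continuity, the exponent is therefore $2+2/q_*$. It equals $3$ exactly when $q_*=2$.

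## 7 Conclusion

We have sharpened the guarantees for LMO-based second-order momentum and determined their optimal dependence on the geometry. Three limitations remain.

- At $(p,\nu)=(\infty,0)$, the upper and lower bounds differ by a logarithm.
- We do not claim optimality of the $L_1$ and $M_1$ terms when they dominate, or of the term $\Delta L_0/\varepsilon^2$ when $\nu>0$.
- In the hard instances, $H$ is not the Jacobian of $g$. The lower bounds therefore do not constrain methods, such as STORM, that rely on smoothness of the sample gradients.

## A Notations

The letters $C,c$ denote positive absolute constants that may change between occurrences. We write $S_p$ for the Schatten class and $\|\cdot\|_F$ for the Frobenius norm. For a scalar random variable, $\|\cdot\|_{L^2}$ is the usual $L^2$ norm.

## B Useful Lemmas on Norm Geometry

*Proof of Lemma 1.* The triangle inequality gives $\gamma_n\le n$. Euclidean orthogonality of martingale differences gives $\gamma_n\le\kappa\sqrt n$. It remains to treat Schatten norms, since diagonal matrices give $\ell_p^r$.

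Let $q\le2$, and let $\mathbb E_t$ denote conditional expectation at time $t$. The map $(X_t)\mapsto\sum_t(\mathbb E_t-\mathbb E_{t-1})X_t$ has norm at most $2$ from $\ell_1(L^2(S_1))$ to $L^2(S_1)$. It has norm at most $1$ from $\ell_2(L^2(S_2))$ to $L^2(S_2)$. Bochner spaces and Schatten classes are complex interpolation scales (Hytönen et al., 2016), so its norm from $\ell_q(L^2(S_q))$ to $L^2(S_q)$ is at most $2$. Hence $\gamma_n\le2n^{1/q}$. Combine this with $\kappa\le r^{1/2-1/p}$.

For $2\le q<\infty$, Ball et al. (1994) prove that in $S_q$
$$\|X+Q\|^2+\|X-Q\|^2\le2\|X\|^2+2(q-1)\|Q\|^2 .$$
If $\mathbb E[Q\mid X]=0$, Jensen's inequality gives $\mathbb E\|X-Q\|^2\ge\mathbb E\|X\|^2$. Induction then yields $\gamma_n\le\sqrt{2qn}$. For $q>2+\log r$, the $S_q$ and $S_{2+\log r}$ norms differ by a factor of at most $e$. ∎

**Lemma 2 (transfer).** Consider a second normed space, whose quantities are marked by primes. Suppose a linear map $A$ satisfies, for all $g$,
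$$c_0\|g\|_\star\le\|Ag\|'_\star\le\|g\|_\star,\qquad \rho'\|Ag\|_2\le2\rho\|g\|_2 .$$
Then an instance $f$ with $x_0=0$ and $L_1=M_1=0$ gives an instance $f\circ A^\top$ with parameters $\Delta,L_0,M_0,2\bar\sigma_g,4\bar\sigma_H$. An algorithm with accuracy $\varepsilon$ on the new instances gives one with accuracy $\varepsilon/c_0$ on the old ones, using the same number of calls.

*Proof.* Use the oracle $Ag(A^\top x,\xi)$, $AH(A^\top x',\xi)A^\top$. The parameters follow from $\|A^\top v\|\le\|v\|'$ and $\|A\|_{2\to2}\le2\rho/\rho'$. Simulate the algorithm and return $A^\top\hat x$. ∎

## C Proof of Theorem 1

Put $e_t=m_t-\nabla f(x_t)$ and $Z_t=\delta+\|e_t\|_\star$. Both parameter choices satisfy $\eta L\le\delta/2$, so $\eta L_0\le\delta/2$ and $\eta L_1\le1/2$.

**Step 1) Controlling the curvature along a step.** Let $S_t$ be the maximum of $\|\nabla f\|_\star$ on $[x_t,x_{t+1}]$. Assumption 3 gives
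$$S_t\le\|m_t\|_\star+\|e_t\|_\star+\eta(L_0+L_1S_t).$$
Thus $S_t\le2\|m_t\|_\star+2\|e_t\|_\star+\delta$, and $\lambda_tS_t\le2Z_t$. Since $Z_t\ge\delta$,
$$\lambda_t(L_0+L_1S_t)\le2LZ_t/\delta,\qquad \lambda_t(M_0+M_1S_t)\le2MZ_t/\delta.\tag{3}$$

**Step 2) Deriving a pathwise descent inequality.** We have $\langle m_t,s_t\rangle=-\eta\lambda_t\|m_t\|_\star=-\eta\delta(1-\lambda_t)$. Taylor's formula and (3) give
$$f(x_{t+1})-f(x_t)\le-\eta\delta+\eta\lambda_tZ_t+\eta^2\lambda_tLZ_t/\delta\le-\eta\delta+\tfrac32\eta\lambda_tZ_t .$$
Summing and using $\Delta\le K\eta\delta/4$, we obtain on every run
$$\sum_{t<K}\lambda_tZ_t\ge K\delta/2.\tag{4}$$

**Step 3) Bounding the momentum error.** We prove by induction that $\|e_t\|_{L^2}\le3\delta$, and hence $\|Z_t\|_{L^2}\le4\delta$. The initial batch gives $\|e_0\|_{L^2}\le\bar\sigma_g/\sqrt n\le\delta$. Assume the claim up to time $t$.

Under (a),
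$$e_{t+1}=(1-\alpha)e_t+\alpha V_t+(1-\alpha)(W_t+Q_t),$$
where, with $x_t'=x_t+b_ts_t$,
$$\begin{aligned}V_t&=g(x_{t+1},\xi_t)-\nabla f(x_{t+1}),\\ W_t&=(H(x_t',\xi_t)-\nabla^2f(x_t'))s_t,\\ Q_t&=\int_0^1\big(\nabla^2f(x'_t)-\nabla^2f(x_t+bs_t)\big)s_t\,db .\end{aligned}$$
Each of these is a martingale difference sequence. Unroll the recursion and split $e_{t+1}$ into three parts.

- The part containing $e_0$ and the $V_j$ has Euclidean second moment at most $\alpha\sigma_g^2$. Indeed, this holds initially, and $(1-\alpha)^2\alpha+\alpha^2\le\alpha$. Its $L^2$ norm is therefore at most $\delta$.
- By orthogonality and $\|s_j\|_2\le\rho\eta$, the part containing the $W_j$ has $L^2$ norm at most $\sqrt n\,\bar\sigma_H\eta\le\delta$.
- Assumption 4 and (3) give $\|Q_j\|_\star\le2M\eta^{1+\nu}Z_j/\delta$, so $\|Q_j\|_{L^2}\le8M\eta^{1+\nu}$ for $j\le t$. Group these terms into blocks of length $n$, starting from the latest. The weights in block $l\ge0$ are at most $e^{-l}$. This part therefore has $L^2$ norm at most $16\gamma_nM\eta^{1+\nu}\le\delta$.

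The triangle inequality completes the induction.

Under (b), $W_j+Q_j$ is replaced by $\nabla f(x_j)-\nabla f(x_{j+1})$, whose $L^2$ norm is at most $8L\eta$ by (3). The weights sum to at most $n$, so these terms contribute at most $8nL\eta=\delta$.

**Step 4) Bounding the gradient at the output.** The definition of $\lambda_t$ gives $\lambda_t\|\nabla f(x_t)\|_\star\le Z_t$. Conditionally on the run, Cauchy–Schwarz and (4) yield
$$\mathbb E\big[\|\nabla f(\hat x)\|_\star\mid\text{run}\big]\le\frac{\sum_t\lambda_tZ_t}{\sum_t\lambda_t^2}\le\frac{\sum_tZ_t^2}{\sum_t\lambda_tZ_t}\le\frac2{K\delta}\sum_{t<K}Z_t^2 .$$
By Step 3, the expectation is at most $32\delta=\varepsilon$. The algorithm makes $n+K$ calls. ∎

## D Proof of Theorem 2

**Step 1) Building the function.** Fix powers of two $k\le n$ and an integer $T\ge1$. Put
$$\mu=k^{1/2-1/p},\qquad\gamma=\mu\sqrt n,\qquad Y=B\gamma,$$
where the absolute constant $B\ge2$ is chosen in Step 2. The *scales* are $w\in\{1,2,4,\dots,k\}$, and $h_w=w^{1/q}$. They satisfy
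$$1\le h_w\le\min\{w,\gamma\},\qquad \frac\gamma n\le\frac{h_w}w=w^{-1/p}\le1,\qquad\sum_wh_w\le4\gamma.\tag{5}$$

Fix a nondecreasing $C^\infty$ function $\Psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Since $\Psi\ge0$ and $\Psi''$ is bounded, $(\Psi')^2\le C\Psi$. Let $\chi(t)=\Psi(2-|t|)$ and $\Phi(t)=\int_{-\infty}^t\chi$. Then $\chi=1$ on $[-1,1]$, $\chi=0$ outside $(-2,2)$, and $0\le\Phi\le4$.

The variables are $\omega\in\mathbb R$ and $y_{ij}$, where $i\le T$ is the *stage* and $j\le n$. Define $\pi_0=1$ and
$$\pi_i=\frac1n\sum_j\Psi\Big(\frac{2y_{ij}}Y-1\Big),\qquad z_i=\pi_i-\omega,\qquad\tau_i=8n\Big(z_{i-1}-\frac12\Big),$$
$$\Sigma_i=\sum_{l=i}^T\Psi(4z_l-1),\qquad\Gamma_i=\Psi(1-2\Sigma_i).$$

For each scale $w$, the *gates of width $w$* are $P_{w,j}(\tau)=\Psi((\tau-j+1)/w)$. We add one last family, $P_{2k,j}(\tau)=\Psi(\tau/n)$, whose width is $n$. All gates vanish for $\tau\le0$ and equal $1$ for $\tau\ge2n$. Set
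$$F_0=-Y\sum_i\Psi(\tau_i/n)\sum_j\Phi(y_{ij}/Y),$$
$$E_{w,i}=\sum_jy_{ij}\,\chi(y_{ij}/h_w)\,(P_{w,j}-P_{2w,j})(\tau_i),\qquad F_w=-\sum_i\Gamma_iE_{w,i},$$
and $F=F_0+\sum_wF_w$.

The term $\Gamma_iE_{w,i}$ vanishes outside the closed set $\Omega_i=\{z_{i-1}\ge\frac12,\ \Sigma_i\le\frac12\}$. These sets are disjoint: if $i<i'$ and $z_{i'-1}\ge\frac12$, then $\Sigma_i\ge1$. Hence **near any point, at most one stage contributes to $F_w$**.

We now hide the coordinates in a matrix $X\in\mathbb R^{k\times TnD}$. Assign to each pair $(i,j)$ its own $D$ columns and one row, so that every row receives $n/k$ pairs from each stage. Let $U_{ij}$ have independent uniform entries $\pm D^{-1/2}$ in these $D$ positions and zeros elsewhere. The $U_{ij}$ are independent and orthonormal. Define
$$y_{ij}(X)=\langle U_{ij},X\rangle,\qquad\omega(X)=\Psi\Big(\frac{\|X\|_F^2}{R^2}-1\Big),\qquad f(X)=F(y(X),\omega(X))+\frac{\|X\|_F^2}{4Y}.$$

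The partial derivatives of $F_0$ and $F_w$ in $(y,\omega)$, up to order three, are globally bounded. For $R\geq1$, the first three derivatives of $\omega$ along Frobenius-unit directions are at most $C/R$. None of these bounds involves $D$ or $U$, so we can choose $R$ large first and $D$ afterwards.

We treat two norms together: $S_p$, and the norm $\|V\|_\square$ given by the $\ell_p$ norm of the Euclidean row lengths. The diagonal of $VV^\top$ is majorized by its spectrum, so $\|V\|_\square\le\|V\|_{S_p}$. Both norms have $\rho=\mu$, and both dual norms dominate $\|\cdot\|_F$.

**Step 2) Bounding the gradient from below.** We claim that, for both norms,
$$\|\nabla f(X)\|_\star\ge\gamma/16\qquad\text{if }\|X\|_F\ge R\ \text{ or }\ \pi_T\le3/4.\tag{6}$$
If $\|X\|_F\ge R$, the quadratic term has gradient of Frobenius norm at least $R/(2Y)$. The gradient of the remaining term is bounded independently of $R\ge1$. This proves the claim for large $R$.

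Otherwise $\omega=0$ near $X$. Let $i$ be the first stage with $\pi_i\le3/4$. Then $\tau_i>2n$, so $E_{w,i}=0$ near $X$ for all $w$. The set $\mathcal J=\{j:y_{ij}<Y\}$ has at least $n/4$ elements.

Stage $i+1$ contributes a nonpositive amount to $\partial F_0/\partial y_{ij}$. Therefore, for $j\in\mathcal J$,
$$\frac{\partial F_0}{\partial y_{ij}}+\frac{y_{ij}}{2Y}\le-\chi(y_{ij}/Y)+\frac{y_{ij}}{2Y}\le-\frac12 .$$

At most one stage $l\ne i$ contributes to $F_w$, and it depends on $y_{ij}$ only through $z_i$. In a gate family of width $w'$, at most $w'$ gates have a nonzero derivative at any given point. Thus, with constants independent of $B$,
$$|E_{w,l}|\le2nh_w,\qquad\Big|\frac{\partial E_{w,l}}{\partial\tau_l}\Big|\le Ch_w,\qquad\Big|\frac{\partial\Gamma_l}{\partial z_i}\Big|\le C,\qquad\Big|\frac{\partial z_i}{\partial y_{ij}}\Big|\le\frac C{nY}.$$
By (5), $\sum_w|\partial F_w/\partial y_{ij}|\le C\sum_wh_w/Y\le C/B$. Fix $B$ so that this is at most $1/4$.

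Then $\langle\nabla f(X),U_{ij}\rangle\le-1/4$ for all $j\in\mathcal J$. The matrix $\sum_{j\in\mathcal J}U_{ij}$ has orthogonal rows of length at most $\sqrt{n/k}$. Both of its norms are therefore at most $k^{1/p}\sqrt{n/k}=n/\gamma$. Testing the gradient against this matrix proves (6).

**Step 3) Verifying smoothness.** First hold $\omega$ fixed. Let $\|V\|_\square\le1$, let $v=y(V)$, and write $\partial$ for differentiation along $V$. Bessel's inequality in each row, together with $p\ge2$, gives
$$\|v\|_p\le1,\qquad\|v\|_2\le\mu .$$
Set $a_i=\mu^{-1}(\sum_jv_{ij}^2)^{1/2}$ and $a_0=0$. Then
$$\sum_ia_i^2\le1,\qquad \sum_j|v_{ij}|\le\gamma a_i,\qquad\sum_j|v_{ij}|^3\le\sum_jv_{ij}^2=\frac{\gamma^2a_i^2}n.$$

Let $A_i$ be either $z_i$ or $n^{-1}\sum_j\Phi(y_{ij}/Y)$. It follows that
$$|\partial A_i|\le\frac{Ca_i}n,\qquad|\partial^2A_i|\le\frac{Ca_i^2}{n^2},\qquad|\partial^3A_i|\le\frac{Ca_i^2}{n^2\gamma}.\tag{7}$$
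Hence the second and third derivatives of the $i$th term of $F_0$ are at most $C(Y/n)(a_{i-1}^2+a_i^2)$ in absolute value. Summing over $i$ gives $|\partial^2F_0|+|\partial^3F_0|\le C$.

On $\Omega_i$, Cauchy–Schwarz and $(\Psi')^2\le C\Psi$ give $|\partial\Sigma_i|\le C\sqrt{\Sigma_i}/n\le C/n$. The higher derivatives of $\Sigma_i$ are bounded by summing (7) over stages. Thus, on $\Omega_i$,
$$|\partial\Gamma_i|\le\frac Cn,\qquad|\partial^2\Gamma_i|\le\frac C{n^2},\qquad|\partial^3\Gamma_i|\le\frac C{n^2\gamma}.\tag{8}$$

Next consider $E=E_{w,i}$ and write $h=h_w$. The $l$th derivative of $t\mapsto t\chi(t/h)$ is bounded by $Ch^{1-l}$. We expand the derivatives of $E$ by the Leibniz rule and distinguish two kinds of terms.

*Terms that differentiate a gate.* Each of the two gate families in $E$ has a width $w'\in[w,n]$. By (5) and (7), its gates satisfy
$$|\partial P|\le\frac C{w'},\qquad|\partial^2P|\le\frac C{w'^2},\qquad|\partial^3P|\le\frac C{w'^2h}.$$
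At most $w'$ indices $j$ contribute. Over those indices, Hölder's inequality gives
$$\sum_j|v_{ij}|^l\le w'^{\,1-l/p}\le w'(h/w)^l,\qquad l=0,1,2.$$
So the terms with $l$ derivatives on the first factor and $l'\in\{1,2\}$ on the gate sum to at most $Chw^{1-l-l'}$. The terms with three derivatives on the gate sum to at most $C/w$.

*Terms that do not differentiate a gate.* Put $d_j=|(P_{w,j}-P_{2w,j})(\tau_i)|\le1$. At order $l$, these terms sum to at most $Ch^{1-l}\sum_jd_j|v_{ij}|^l$. For $l=0$ this is at most $Cnh$, and for $l=1$ it is at most $C\gamma$. For $l=2,3$, use $|v_{ij}|\le1$ and
$$\sum_jd_jv_{ij}^2\le2w^{1-2/p}=2h^2/w .$$
When $w<k$, this holds because at most $2w$ of the $d_j$ are nonzero. When $w=k$, it follows from $\|v\|_2\le\mu$.

Combining the two kinds of terms gives
$$|E|\le Cnh,\qquad|\partial E|\le C\gamma,\qquad|\partial^2E|\le Ch/w,\qquad|\partial^3E|\le C/w .$$
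With (5), (8) and the disjointness of the sets $\Omega_i$, we obtain
$$|\partial^2F_w|\le C\Big(\frac hw+\frac\gamma n+\frac hn\Big)\le Cw^{-1/p},\qquad|\partial^3F_w|\le C\Big(\frac1w+\frac h{wn}+\frac\gamma{n^2}+\frac h{n\gamma}\Big)\le\frac Cw.\tag{9}$$

Now let $\omega=\omega(X)$. Every additional term contains a derivative of $\omega$. For large $R$, these terms add at most $1/k$ to each bound, so (9) and the bounds for $F_0$ remain valid.

Polarization turns the directional bounds into operator-norm bounds, at the cost of an absolute constant. Between points at distance $\ell$, the Hessian of $F_w$ therefore changes by at most
$$C\min\{w^{-1/p},\ell/w\}\le Cw^{-1/p-\nu/q}\ell^\nu .$$
The quadratic term has a constant Hessian of norm at most $\mu^2/(2Y)\le1$. Also, $|F|\le CTn\gamma$. Consequently, in both norms, $f$ satisfies Assumptions 2–4 with $x_0=0$, $L_1=M_1=0$ and
$$\Delta=CTn\gamma,\qquad L_0=C\sum_ww^{-1/p},\qquad M_0=C\sum_ww^{-1/p-\nu/q}.\tag{10}$$

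**Step 4) Defining the oracles.** Given $X$, let $I$ be the largest stage with $\tau_I\ge0$. If $I$ exists and $z_l<1/4$ for all $l\ge I$, set
$$\mathcal A(X)=\{j:\ |y_{Ij}|<1,\ \tau_I\notin[j-1,j]\}.$$
Otherwise set $\mathcal A(X)=\emptyset$. Let $f^X$ be obtained from $f$ by replacing $U_{Ij}$ with zero for every $j\in\mathcal A(X)$, and put $\phi_X=f-f^X$.

Suppose $\mathcal A(X)\neq\emptyset$. Near $X$, this replacement changes no $z_i$, because $Y\ge2$. Moreover, $\Gamma_I=1$ there. For $|t|<1$ we have $t\chi(t/h_w)=t$ and $Y\Phi(t/Y)=Y\Phi(0)+t$. The scales therefore telescope, and near $X$
$$\phi_X=-\sum_{j\in\mathcal A(X)}P_{1,j}(\tau_I)\,y_{Ij}.\tag{11}$$

For $\xi\sim\mathrm{Bernoulli}(\vartheta)$, define
$$g(X,\xi)=\nabla f(X)+\Big(\frac\xi\vartheta-1\Big)\nabla\phi_X(X),\qquad H(X,\xi)=\nabla^2f(X)+\Big(\frac\xi\vartheta-1\Big)\nabla^2\phi_X(X).$$
The subscript $X$ is held fixed when differentiating. Both estimators are unbiased. We use two versions.

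- *Exact version.* Take $\vartheta=1/n$. Every gate in (11) is locally constant, so $\phi_X$ is locally linear. Hence $H=\nabla^2f$. Also $\|\nabla\phi_X(X)\|_F\le\sqrt n$, so $\bar\sigma_g\le\gamma\sqrt{1/\vartheta-1}$.
- *Noisy version.* Take $n=k=1$ and any $\vartheta\in(0,1]$, and drop the condition $\tau_I\notin[j-1,j]$ from $\mathcal A(X)$. Identity (11) still holds. Its first two derivatives at $X$ are bounded by $C$, so $\bar\sigma_g,\bar\sigma_H\le C\sqrt{1/\vartheta-1}$.

**Step 5) Limiting the progress of any algorithm.** Let the algorithm make $N\le T/(136\vartheta)$ calls. We couple its run with a simulation that discloses the matrices $U_{ij}$ gradually.

The simulation keeps a current stage $J$, initially $1$. Between calls, all matrices of earlier stages are disclosed, fewer than $n/4$ matrices of stage $J$ are disclosed, and none of the later ones are. A call $(X,X')$ is processed as follows.

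1. If $\xi=1$, disclose all of stage $J$.
2. In the exact version, also disclose each $U_{Jj}$ such that $\tau_J\in[j-1,j]$ at $X$ or at $X'$. There are at most four of these. Computing $\tau_J$ uses only disclosed matrices.
3. Answer using the formulas of Step 4, with all undisclosed matrices replaced by zero.
4. If at least $n/4$ matrices of stage $J$ are now disclosed, disclose the rest of that stage and increase $J$. Stop if $J>T$.

Call a point *benign* if its Frobenius norm exceeds $2R$, or if $|y_{ij}|<1$ there for every matrix that was undisclosed when the point was chosen.

We claim that the simulated and true answers agree at a benign point $X$. If $\|X\|_F>2R$, then $\omega=1$ near $X$, and only the quadratic term remains. Otherwise, zeroing undisclosed matrices changes neither the functions $z_i$ near $X$ nor the set $\mathcal A(X)$. We also have $z_l<1/4$ for all $l\ge J$, so the stages after $J$ contribute nothing near $X$. There are two cases.

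- If $\tau_J<0$ or $\xi=1$, the true answer involves only disclosed matrices.
- If $\tau_J\ge0$ and $\xi=0$, then $I=J$, and the true answer is a derivative of $f^X$. The set $\mathcal A(X)$ contains every index of stage $J$ that is still undisclosed, so again the answer involves only disclosed matrices.

This proves the claim.

In the simulation, the undisclosed matrices keep their original distribution conditionally on the past. For a point with $\|X\|_F\le2R$, Hoeffding's inequality bounds the conditional probability of $|y_{ij}(X)|\ge1$ by $2e^{-D/(8R^2)}$. Take a union bound over the $Tn$ matrices, the $2N$ query points and the output. For large $D$, all these points are benign with probability at least $7/8$.

A stage ends only at a call with $\xi=1$ or, in the exact version, after at least $n/16$ calls. The expected number of ended stages is therefore at most $17N\vartheta\le T/8$. By Markov's inequality, the simulation ends all $T$ stages with probability at most $1/8$.

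So with probability at least $3/4$, the two runs coincide and the output satisfies $\|\hat X\|_F>2R$ or $\pi_T<1/4$. By (6) and averaging over $U$, some fixed $U$ satisfies
$$\mathbb E\|\nabla f(\hat X)\|_\star\ge3\gamma/64.\tag{12}$$

**Step 6) Transferring and rescaling.** To reach $r\ge k$ rows, put $b=\lfloor r/k\rfloor$ and map
$$G\mapsto b^{-1/q}\operatorname{diag}(G,\dots,G),$$
with $b$ copies padded by zeros. This is an isometry in $S_q$. It satisfies the hypotheses of Lemma 2 because $r/b\le2k$.

To reach $\ell_p^d$, start from $\|\cdot\|_\square$. By Kashin (1977), for even $m$ there is an $m/2$-dimensional subspace of $\mathbb R^m$ on which $\|g\|_1\ge c_0\sqrt m\|g\|_2$, with $c_0>0$ absolute. On this subspace, Hölder's inequality gives
$$c_0\|g\|_2\le m^{1/2-1/q}\|g\|_q\le\|g\|_2 .$$
For large $m$, embed each row into it by a Euclidean isometry and multiply by $m^{1/2-1/q}$. The resulting map satisfies the hypotheses of Lemma 2 with $d=km$. A single large power of two $d$ serves all instances in this proof.

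Replace $f$ by $(C_1\varepsilon\eta/\gamma)f(\cdot/\eta)$ and scale the oracle accordingly. For a large absolute constant $C_1$, (12) gives an expected gradient norm above $\varepsilon$ after the transfer. By (10), the parameters of the resulting instance are at most
$$\Delta'=C\varepsilon\eta nT,\qquad L_0'=\frac{C\varepsilon}{\gamma\eta}\sum_ww^{-1/p},\qquad M_0'=\frac{C\varepsilon}{\gamma\eta^{1+\nu}}\sum_ww^{-1/p-\nu/q},\qquad\bar\sigma_g'=C\varepsilon\sqrt{1/\vartheta-1}.$$
The Hessian noise is zero in the exact version and at most $C\varepsilon/(\eta\sqrt\vartheta)$ in the noisy version.

Let $\bar n$ be the largest power of two with $\bar n\le1+c\bar\sigma_g^2/\varepsilon^2$. Then $\bar n\asymp n_\varepsilon$. Take $\vartheta=1/\bar n$ and $T=\lfloor c\Delta/(\varepsilon\eta n)\rfloor$, and choose the remaining parameters as follows.

- *Exact version.* Let $n=\bar n$, and let $k$ be the largest power of two at most $\min\{n,r\}$. Then $\gamma\asymp G_\varepsilon$. Take
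$$\eta^{-1}=c\min\Big\{\frac{G_\varepsilon L_0}{\Lambda_0\varepsilon},\Big(\frac{G_\varepsilon M_0}{\Lambda_\nu\varepsilon}\Big)^{\frac1{1+\nu}}\Big\}.$$
- *Noisy version*, needed only if $\bar\sigma_H>0$. Here $n=k=\gamma=1$. Take
$$\eta^{-1}=c\min\Big\{\frac{\bar\sigma_H}{\varepsilon\sqrt{\bar n}},\frac{L_0}\varepsilon,\Big(\frac{M_0}\varepsilon\Big)^{\frac1{1+\nu}}\Big\}.$$

For small $c$, both instances satisfy the prescribed assumptions. If $T\ge1$, Step 5 forces $N>\bar nT/136$. This gives the second and third terms of (2), respectively. If $T=0$, the corresponding term is $O(n_\varepsilon)$ and is covered by Step 7.

**Step 7) Obtaining the term $n_\varepsilon$.** On $\mathbb R$, consider $f_\pm(x)=L_0x^2/2\pm C_1\varepsilon x$, with exact Hessians and Gaussian gradient noise of variance $\bar\sigma_g^2/4$. Their initial gap is at most $\Delta$ because $\varepsilon^2\le c\Delta L_0$. At every point, $|f_+'|+|f_-'|\ge2C_1\varepsilon$.

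If $N=0$, the two output distributions coincide. If $1\le N\le c\bar\sigma_g^2/\varepsilon^2$, their relative entropy is at most $CN\varepsilon^2/\bar\sigma_g^2\le1/2$. In both cases, Pinsker's inequality bounds their total variation distance by $1/2$. One of the two expected gradient norms is then at least $C_1\varepsilon/2$. Transferring as in Step 6 gives $N\ge cn_\varepsilon$.

The largest of the three lower bounds is at least a third of their sum, which proves (2). ∎

## E Proof of Theorem 3

**Step 1) Proving the lower bound.** By the theorem of Maurey and Pisier (1976), $\mathcal B$ contains, for every $d$, a subspace that is $2$-isomorphic to $\ell_{q_*}^d$. Thus some admissible norm on $\mathbb R^d$ satisfies $\frac12\|g\|_{q_*}\le\|g\|_\star\le\|g\|_{q_*}$.

Apply the $\ell_p$ case of Theorem 2, with $p$ conjugate to $q_*$, and then Lemma 2 with the identity map. Here $G_\varepsilon=n_\varepsilon^{1/q_*}$, and $\Lambda_0,\Lambda_\nu$ are at most logarithmic in $1/\varepsilon$. The second term of (2) is therefore $\varepsilon^{-a+o(1)}$. If $\bar\sigma_H>0$, the third term has order $\varepsilon^{-3}$.

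**Step 2) Making the correction errors independent.** Rademacher type controls independent sums, so we replace the momentum recursion by a dyadic one. A binary-ancestor estimator of this kind is used, for example, by Chen et al. (2026).

Let $q$ be a type of $\mathcal B$. Use the parameters of Theorem 1(a), with $\gamma_n$ replaced by $T_qn^{1/q}$ and with $\eta$ divided by $4$. Take $K=\lceil4\Delta/(\eta\delta)\rceil$ for this $\eta$, and keep the steps and output rule of Algorithm 1.

If $n$ divides $t$, let $m_t$ be the average of $n$ fresh gradients at $x_t$. Otherwise, let $2^l$ be the largest power of two dividing $t\bmod n$, and set
$$m_t=m_{t-2^l}+\sum_{j=t-2^l}^{t-1}H(x_j+b_{tj}s_j,\xi_{tj})s_j ,$$
where all $b_{tj}\sim\mathcal U(0,1)$ and $\xi_{tj}$ are fresh and independent. Blocks of equal length are disjoint, so the method makes $O(n+K\log2n)$ calls.

**Step 3) Proving the upper bound.** Assume inductively that $\|Z_j\|_{L^2}\le4\delta$ for $j<t$. The error $e_t$ consists of one batch error and at most one block error for each length $2^l\le n$.

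Given the history before a block is sampled, its terms have independent centered errors. Split each error into $W$ and $Q$ as in Appendix C. Conditional symmetrization, the type inequality and Minkowski's inequality give
$$\Big\|\sum_jQ_j\Big\|_{L^2}\le2T_q\Big(\sum_j\|Q_j\|_{L^2}^q\Big)^{1/q}\le16\,T_q2^{l/q}M\eta^{1+\nu}.$$
The $W$ terms of the block contribute at most $2^{l/2}\bar\sigma_H\eta$. Summing over $l$ yields
$$\|e_t\|_{L^2}\le\delta+4\sqrt n\,\bar\sigma_H\eta+64\,T_qn^{1/q}M\eta^{1+\nu}\le3\delta ,$$
which closes the induction.

Steps 1, 2 and 4 of Appendix C do not depend on how $m_t$ is formed. Hence (1) holds with $T_qn^{1/q}$ in place of $\gamma_n$, up to a factor $\log2n$. Since $n\asymp\varepsilon^{-2}$ and $a\ge2$, taking $q$ arbitrarily close to $q_*$ proves the upper bound. When $q_*=1$, take $q=1$. ∎
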